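\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{myDef}[thm]{Definition}

\newcommand{\WA}{\mathrm{WA}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weighted automata can be learned over any field,\\ but not over two at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every set $K\subseteq\N$ gives an acceptance criterion for finite automata: accept when the number of accepting paths lies in $K$.
We show that such automata have polynomial-size weighted automata over a field exactly when $K$ has a prime-power period.
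For every other $K$, under standard hardness assumptions, intersections of two such automata can be neither learned in Angluin's model nor tested for equivalence in polynomial time.
One automaton is already hard unless $K$ is a symmetric difference of sets with prime-power periods.
In particular, counting paths modulo $m$ is efficiently learnable if and only if $m$ is a prime power.
We also show, unconditionally, that a language with an $n$-state weighted automaton in any characteristic other than two has one with $2^{O(\sqrt n\log n)}$ states over every field.
The square root is optimal in characteristic three, and in characteristic two the cost is fully exponential.
Thus mixing fields destroys polynomial-time learning, but leaves a subexponential learner over the field of two elements.
\end{abstract}

\section{Introduction}

Weighted automata (WAs) over fields combine compactness with efficient learning.
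Kaznatcheev and Panangaden~\cite{KP} made this point by reading one machine in two ways.
If it accepts when its number of accepting paths is positive, it is a non-deterministic finite automaton (NFA).
If it accepts when that number is odd, it is a WA over $\Z_2$.
Either reading can be exponentially more compact than the other.
The second is learnable in polynomial time from a minimal adequate teacher~\cite{A87,BBBKV,KP}, while the first is cryptographically hard to learn~\cite{AK}.

In this paper, we ask what parity contributes to this result.
Which other acceptance criteria are learnable, and how much does compactness depend on the field?

With Theorems~\ref{thm:primary} and~\ref{thm:learn}, we answer the first question for intersections of two automata, for every criterion.
The learnable criteria are those with a prime-power period, and these reduce to WAs over a field.
For single automata we get the same answer outside one explicit family of criteria, which we leave open.
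For example, acceptance by $1 \bmod 6$ is not learnable, although it is just the conjunction of a test over $\Z_2$ and a test over $\Z_3$.
Work on learning over rings and semirings~\cite{HKRS,DJ} lets the learner see the weight of a word, and in that setting $\Z_6$ simply splits into two fields.
Here the learner sees only whether the word is accepted.
Our reduction follows the strategy of Angluin and Kharitonov~\cite{AK}, which makes ill-formed queries uninformative.
For modular criteria we detect these queries with the polynomials of Barrington, Beigel and Rudich~\cite{BBR}.

With Theorem~\ref{thm:change}, we address the second question.
Kiefer and Widdershoven~\cite{KW} showed that moving a language from $\Q$ to $\Z_2$ costs no states, while moving back can turn $n$ states into $2^n-1$.
We show that only characteristic two has such a gap.
From any odd characteristic $p$ the cost is at most $n^{O(1+\sqrt n/p)}$, with an absolute constant in the exponent.

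The closest earlier result on this question is Zhao's superlogarithmic bound on the rank modulo a fixed odd prime of a nonsingular $0/1$ matrix~\cite[Lemma~3.1]{Z}, which works through large constant submatrices.
Those supplied by approximate duality~\cite{BLR,BDL,GGMT} lead to a cost of $2^{O(n/\log n)}$.
Polynomial bounds for approximate duality over $\Z_2$ appeared recently~\cite{LEE}, and the optimal form formulated in~\cite{L14}, taken modulo $p$, would give $2^{O(\sqrt n)}$ for each fixed $p$.
Our proof is elementary, is uniform in $p$, and does not use constant submatrices.

\section{Formal background}

\subsection{Finite state automata}

\begin{myDef}
A \emph{finite state automaton} (FSA) $A$ consists of a finite set of states, sets of starting and final states, and a set of transitions labelled by letters of $\Sigma$.
Its size is its number of states.
We write $\#_A(w)$ for the number of paths labelled $w$ from a starting state to a final state.
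\end{myDef}

We identify sets with their characteristic functions.
For a deterministic automaton (DFA) $D$, we write $D(w)=\#_D(w)\in\{0,1\}$.

\begin{myDef}
A \emph{criterion} is a set $K\subseteq\N=\{0,1,2,\dots\}$.
A \emph{$K$-automaton} is an FSA $A$ that recognizes the language $\{w : \#_A(w)\in K\}$.
A \emph{$K$-pair} consists of two $K$-automata and recognizes the intersection of their languages.
Its size is the sum of their sizes.
\end{myDef}

The criterion is fixed throughout, and it need not be computable.
A single automaton $A$ can be regarded as the pair $(A,A)$.

\begin{myDef}
A criterion $K$ has \emph{period} $m\ge1$ if $K(t+m)=K(t)$ for all $t\in\N$.
It is \emph{primary} if it has a period that is a power of a prime.
It is \emph{split} if it is a symmetric difference of finitely many primary criteria.
\end{myDef}

Parity is primary.
The criteria ``at least one'' and ``exactly one'' have no period, so they are not split.

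\begin{myDef}
A \emph{weighted automaton} of size $n$ over a field $\F$ is given by $\alpha,\omega\in\F^n$ and matrices $M^\sigma\in\F^{n\times n}$ for $\sigma\in\Sigma$.
It computes $f(\sigma_1\dots\sigma_k)=\alpha^TM^{\sigma_1}\cdots M^{\sigma_k}\omega$.
It \emph{recognizes} $L$ if $f$ is the characteristic function of $L$.
\end{myDef}

An FSA $A$ is a WA over any field, and it computes the image of $\#_A$ in that field.
For FSAs and for WAs, disjoint union adds both the functions and the sizes, and the product construction multiplies both.
Applying this monomial by monomial gives:

\begin{prop}\label{prop:poly}
Let $G$ be a polynomial of degree at most $d$ with coefficients in $\N$, and let $D_0,\dots,D_c$ be DFAs of size at most $N$.
Then there is an FSA $A$ of size at most $G(1,\dots,1)N^d$ with $\#_A(w)=G(D_0(w),\dots,D_c(w))$.
\end{prop}

The size of a WA is governed by the \emph{Hankel matrix} $H_L(x,y)=L(xy)$:

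\begin{prop}[\cite{CP,F}]\label{prop:hankel}
The smallest WA over $\F$ that recognizes $L$ has size $\mathrm{rank}_\F(H_L)$.
\end{prop}

The minors of $H_L$ are integers, so this size depends only on the characteristic $p$ of $\F$.
We write it as $|\WA_p(L)|$.
For the same reason, $|\WA_p(L)|\le|\WA_0(L)|$ for every $p$.

\subsection{Tools from communication complexity}

We use the complex version of a norm that is dual to discrepancy (see~\cite{LS}).
For matrices of the same finite shape, let $X\circ Y$ be the entrywise product and let $\ip{X}{Y}=\sum_{x,y}X(x,y)Y(x,y)$.

\begin{myDef}
The \emph{nuclear norm} $\nu(X)$ is the infimum of $\sum_i|c_i|$ over all decompositions $X(x,y)=\sum_i c_i\,g_i(x)h_i(y)$ with complex $c_i$ and complex functions satisfying $|g_i|,|h_i|\le1$.
\end{myDef}

By the Hahn--Banach theorem, for every $H$ there is a matrix $W$ such that
\begin{equation}\label{eq:dual}
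\ip{W}{H}=\nu(H)\qquad\text{and}\qquad|\ip{W}{X}|\le\nu(X)\ \text{ for all }X.
\end{equation}
We also need a standard bound on determinants (compare~\cite{MNT}):

\begin{lem}\label{lem:det}
Every $R\times R$ submatrix $B$ of $H$ satisfies $|\det B|\le\nu(H)^R$.
\end{lem}

\begin{proof}
An $R\times R$ matrix $g(x)h(y)$ with $|g|,|h|\le1$ has trace norm at most $R$.
So the singular values of $B$ sum to at most $R\nu(H)$.
Their product is $|\det B|$, and the inequality of arithmetic and geometric means gives the claim.
\end{proof}

\section{Size of $K$-automata and WAs}

\subsection{Only primary criteria give small WAs}

\begin{thm}\label{thm:primary}
If $K$ has a period $q$ that is a power of a prime $p$, then a $K$-automaton of size $n$ can be converted in polynomial time to a WA over $\Z_p$ of size at most $(2n)^q$ that recognizes the same language.
If $K$ is not primary, then over no field do all $K$-automata have WAs of polynomial size.
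\end{thm}

The first half adapts a familiar argument for counting classes~\cite{BG}.

\begin{proof}[Proof of the first half]
By Lucas' theorem, the functions $t\mapsto\binom ti \bmod p$ with $0\le i<q$ have period $q$.
Their values at $t=0,\dots,q-1$ form a unitriangular matrix, so $K$ is a linear combination of them over $\Z_p$.
It therefore suffices to compute $\binom{\#_A(w)}{i}$ with at most $(2n)^i$ states.

The case $i=0$ needs one state.
Otherwise, order the states of $A$ and run $i$ copies of $A$.
For each two consecutive copies, keep a flag recording whether their paths have differed.
At the first difference, require the earlier copy to be in the smaller state.
Accept when all copies are in final states and all flags are set.
The accepting paths are the lexicographically increasing $i$-tuples of accepting paths of $A$, as required.
\end{proof}

For the second half, we show that every other criterion can enforce $c$ tests for the price of $O(\sqrt c)$ of them.
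A word that fails a test will reveal nothing about a further automaton $D_0$.

\begin{lem}\label{lem:mask}
Suppose that $K$ is not primary.
There is a constant $C\ge1$ such that for every $c\ge1$ there are a constant $C_c$, a bit $\beta$ and a function $\varphi:\{1,\dots,c\}\to\{0,1\}$ with the following property.
Let $D_0,\dots,D_c$ be DFAs of size at most $N$, and put $e(w)=\sum_{j=1}^cD_j(w)$.
Then the language
\begin{equation}\label{eq:mask}
L(w)=\begin{cases}D_0(w)\oplus\beta&\text{if }e(w)=0,\\ \varphi(e(w))&\text{otherwise}\end{cases}
\end{equation}
has a $K$-pair of size at most $C_cN^{C\sqrt c}$, which can be constructed in time polynomial in that bound.
If $K$ is not split, then a single $K$-automaton suffices.
\end{lem}

\begin{proof}
\emph{Criteria without a period.}
We claim that there are $t_0\notin K$ and $t_1\in K$ with $K(t_0+i)=K(t_1+i)$ for $1\le i\le c$.
This is the argument of Morse and Hedlund~\cite{MH}.
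Suppose instead that the window $(K(t+1),\dots,K(t+c))$ always determines $K(t)$.
If $t$ and $t+d$ have the same window, then descending induction gives $K(i)=K(i+d)$ for all $i\le t$.
Any $2^c+1$ consecutive integers contain such a pair.
So some $d$ with $1\le d\le2^c$ occurs with arbitrarily large $t$, and this $d$ is a period, a contradiction.

Now use Proposition~\ref{prop:poly} to obtain the count $t_0(1-D_0)+t_1D_0+e$, noting that $1-D_0$ is itself computed by a DFA.
This gives Equation~\ref{eq:mask} with $\beta=0$ and $\varphi(i)=K(t_0+i)$, and the degree is one.

\emph{Periodic criteria.}
Let $m=q_1\cdots q_s$ be a period, where the $q_i$ are powers of distinct primes $p_i$.
View $K$ as a function on $\Z_m=\prod_i\Z_{q_i}$.
Call a multiple of $m/q_i$ an \emph{$i$-step}; adding it changes only the $i$th coordinate.

Let $P_i$ be the least power of $p_i$ that exceeds $\sqrt c$, so that $P_i\le p_i\sqrt c$.
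As in~\cite{BBR}, consider
\[
B_i=\sum_{h=0}^{P_i-1}(-1)^h\binom eh .
\]
This equals $1$ if $e=0$, and $(-1)^{P_i-1}\binom{e-1}{P_i-1}$ otherwise.
By Lucas' theorem, modulo $p_i$ it is $1$ if $P_i\mid e$ and $0$ if not.
Hence $G_i=B_i^{q_i}$ satisfies the same congruences modulo $q_i$.
Also, $\binom eh$ is the $h$th elementary symmetric polynomial in $D_1,\dots,D_c$.
So $G_i$ and $D_0G_i$ are integer polynomials in the $D_j$ of degree at most $q_iP_i\le m^2\sqrt c$.
For $i\ne j$ we have $P_iP_j>c$, and therefore
\begin{equation}\label{eq:crt}
P_i\mid e\ \text{ and }\ P_j\mid e\iff e=0.
\end{equation}
Only counts modulo $m$ matter, so we reduce all coefficients into $\{0,\dots,m-1\}$ before applying Proposition~\ref{prop:poly}.
We take $C=m^2$.

Since $K$ is not primary, it depends on at least two coordinates $i\ne j$.
So there are $t,t'\notin K$, an $i$-step $\delta$ and a $j$-step $\delta'$ with $t+\delta\in K$ and $t'+\delta'\in K$.
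Take the two automata with counts $t+\delta D_0G_i$ and $t'+\delta'G_j$ modulo $m$.
The first accepts when $D_0=1$ and $P_i\mid e$, and the second accepts when $P_j\mid e$.
By Equation~\ref{eq:crt}, this pair satisfies Equation~\ref{eq:mask} with $\beta=0$ and $\varphi=0$.

Finally, suppose that $K$ is not split.
We claim that for some $i\ne j$ there are $t$, an $i$-step $\delta$ and a $j$-step $\delta'$ such that an odd number of
\begin{equation}\label{eq:face}
t,\quad t+\delta,\quad t+\delta',\quad t+\delta+\delta'
\end{equation}
lie in $K$.
Otherwise, for each $i$-step $\delta$, the bit $K(t+\delta)\oplus K(t)$ depends only on $\delta$ and $t\bmod q_i$.
Moving from $0$ to $t$ one coordinate at a time then writes $K(t)$ as $K(0)\oplus\bigoplus_iK_i(t\bmod q_i)$ for some functions $K_i$, so $K$ is split.

Thus $K$ takes one value $\beta$ on three of the points in~\eqref{eq:face} and the other value on the fourth.
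By changing the base point and the signs of the steps, we may assume that the fourth is $t+\delta+\delta'$.
The single automaton with count $t+\delta D_0G_i+\delta'G_j$ modulo $m$ now satisfies Equation~\ref{eq:mask} with $\varphi=\beta$.
\end{proof}

We will always use the same tests.
They check that an input is repeated, which lets a DFA read it many times, as in~\cite{PW}.

\begin{myDef}\label{def:tests}
Given $c,b,T\ge1$, let $\ell=cb$.
A binary word is \emph{valid} if it equals $x^T$ for some $x\in\{0,1\}^\ell$.
Cut any word of length $\ell T$ into $T$ segments of length $\ell$, and cut each segment into $c$ blocks of length $b$.
For $1\le j\le c$, the \emph{repetition test} $D_j$ accepts $w$ if $|w|\ne\ell T$ or if two segments of $w$ differ in their $j$th blocks.
\end{myDef}

Each $D_j$ stores a position and at most one block, so it has $O(2^b\ell T)$ states.
We have $e(w)=0$ exactly when $w$ is valid.

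\begin{proof}[Proof of the second half of Theorem~\ref{thm:primary}]
Suppose that $K$-automata have polynomial-size WAs over $\F$.
By the product construction, $K$-pairs of size $n$ have WAs of size $O(n^\gamma)$ for some $\gamma$.
Fix $c>(C\gamma)^2$, and apply Lemma~\ref{lem:mask} to the repetition tests with $T=2$.
Let $L_1$ and $L_0$ be the languages obtained when $D_0$ accepts everything and nothing, respectively.
For $x,y\in\{0,1\}^\ell$, the matrix $L_1(xy)-L_0(xy)$ is the identity up to sign.
By Proposition~\ref{prop:hankel}, $2^{cb}=O\big((2^bb)^{C\gamma\sqrt c}\big)$, which is false for large $b$.
\end{proof}

For composite moduli, this last step is essentially Grolmusz's construction of low-rank co-diagonal matrices~\cite{G}.

\subsection{WAs of odd characteristic can change field at subexponential cost}

Theorem~\ref{thm:primary} leaves us with one model for each characteristic.
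We now compare these models.

\begin{thm}\label{thm:change}
If $p$ is an odd prime and $|\WA_p(L)|\le n$, then over every field $L$ has a WA of size at most
\[
2(n+1)^{5+20\sqrt n/p}.
\]
\end{thm}

The proof has two steps.
First we show that a large nuclear norm forces the rows of a $0/1$ matrix to have many distinct signed sums modulo $p$.

\begin{lem}\label{lem:growth}
Let $p$ be an odd prime, and let $H$ be a finite $0/1$ matrix of rank at most $n$ over $\Z_p$, where $n\ge1$.
Then $\nu(H)\le p\exp\big(5\sqrt{n\ln p}/p\big)$.
\end{lem}

\begin{proof}
We may assume $H\ne0$.
Write $H(x,y)=u_x\cdot v_y$ with $u_x,v_y\in\Z_p^n$.
Let $\zeta=\exp(2\pi\mathrm{i}/p)$ and $\theta=\cos(\pi/p)\in[1/2,1)$.
Take $W$ from Equation~\ref{eq:dual}, and for $z\in\Z_p^n$ define
\[
\Phi(z)=\sum_x\Big|\sum_yW(x,y)H(x,y)\,\zeta^{z\cdot v_y}\Big|,
\qquad
V_j=\{z:\Phi(z)\ge\theta^j\nu(H)\}.
\]
Then $0\in V_0\subseteq V_1\subseteq\cdots$.
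We will show that these sets grow quickly.

Let $u$ be any one of the vectors $u_x$.
Since $u\cdot v_y\in\{0,1\}$, for all $z$ and $y$ we have
\[
(1+\zeta)\,\zeta^{z\cdot v_y}=\zeta^{(z+u)\cdot v_y}+\zeta\,\zeta^{(z-u)\cdot v_y}.
\]
As $|1+\zeta|=2\theta$, the triangle inequality gives $2\theta\Phi(z)\le\Phi(z+u)+\Phi(z-u)$.
So for every $z$ and $x$ we can choose a sign $s(z,x)\in\{1,-1\}$ with $\Phi(z+s(z,x)u_x)\ge\theta\Phi(z)$.
In particular,
\begin{equation}\label{eq:step}
z\in V_j\ \Longrightarrow\ z+s(z,x)u_x\in V_{j+1}.
\end{equation}

Choose complex numbers $a(z,x)$ of modulus one such that
\[
\Phi(z)=\sum_{x,y}a(z,x)W(x,y)H(x,y)\,\zeta^{z\cdot v_y}.
\]
Fix $j$, and for $s\in\{1,-1\}$ define the matrices
\[
X_s(x,y)=\sum_{\substack{z\in V_j\\ s(z,x)=s}}a(z,x)\,\zeta^{z\cdot v_y},
\qquad
Y_s(x,y)=\sum_{\substack{z\in V_j\\ s(z,x)=s}}a(z,x)\,\zeta^{(z+su_x)\cdot v_y}.
\]
Each $z\in V_j$ contributes to $X_s$ a function of $x$ times a function of $y$, both bounded by one.
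Thus $\nu(X_s)\le|V_j|\le|V_{j+1}|$.
In $Y_s$, collect the terms according to $z'=z+su_x$, which lies in $V_{j+1}$ by Equation~\ref{eq:step}.
For given $x$ and $z'$ there is at most one $z$, so the coefficient of $\zeta^{z'\cdot v_y}$ is a function of $x$ bounded by one.
Thus $\nu(Y_s)\le|V_{j+1}|$ as well.

Since $H$ has entries $0$ and $1$, we have $Y_s-X_s=(\zeta^s-1)\,X_s\circ H$.
Here $|\zeta^s-1|=2\sin(\pi/p)\ge4/p$, so $\nu(X_s\circ H)\le p|V_{j+1}|/2$.
Equation~\ref{eq:dual} now gives
\[
\theta^j\nu(H)\,|V_j|\le\sum_{z\in V_j}\Phi(z)=\ip{W}{X_1\circ H}+\ip{W}{X_{-1}\circ H}\le p\,|V_{j+1}|.
\]

Multiply these inequalities for $j=0,\dots,t-1$, and use $|V_0|\ge1$ and $|V_t|\le p^n$.
With $\eta=\ln(1/\theta)$, we obtain
\[
\ln\frac{\nu(H)}p\le\frac{n\ln p}t+\frac{(t-1)\eta}2 .
\]
For $t=\lceil\sqrt{2n\ln p/\eta}\,\rceil$, the right side is at most $\sqrt{2\eta n\ln p}$.
Finally, $\tan\xi\le2\xi$ on $[0,\pi/3]$, so $\eta=\int_0^{\pi/p}\tan\xi\,d\xi\le\pi^2/p^2$.
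The lemma follows because $\pi\sqrt2<5$.
\end{proof}

For $p=2$ we would have $\theta=0$, and the argument would give nothing.

The second step converts the norm bound into a rank bound.
It uses modulus-amplifying polynomials (see~\cite{BT}) to show that large minors are divisible by high powers of $p$.

\begin{lem}\label{lem:lift}
Let $H$ be a finite $0/1$ matrix of rank at most $n$ over $\Z_p$, and let $j\ge1$ be an integer with $p^j>\nu(H)^2$.
Then $\mathrm{rank}_\Q(H)<2(n+1)^{2j-1}$.
\end{lem}

\begin{proof}
Choose $u_x,v_y\in\Z^n$ with $H(x,y)\equiv u_x\cdot v_y\pmod p$, and let
\[
\Lambda(t)=\sum_{i=j}^{2j-1}\binom{2j-1}{i}t^i(1-t)^{2j-1-i}.
\]
In $\Z[t]$, the polynomial $\Lambda$ is divisible by $t^j$, and $1-\Lambda$ is divisible by $(1-t)^j$.
So the integer matrix $H'(x,y)=\Lambda(u_x\cdot v_y)$ is congruent to $H$ modulo $p^j$.
Expanding in monomials of $u_x$ shows that $\mathrm{rank}_\Q(H')\le\rho$, where $\rho=(n+1)^{2j-1}$.

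Suppose that $H$ has a nonsingular $2\rho\times2\rho$ submatrix $B$.
Write $B=B'+p^jE$, where $B'$ is the corresponding submatrix of $H'$ and $E$ is an integer matrix.
Expand $\det B$ by linearity in each row.
Terms with more than $\rho$ rows from $B'$ vanish, and all other terms are divisible by $p^{j\rho}$.
By Lemma~\ref{lem:det}, $p^{j\rho}\le|\det B|\le\nu(H)^{2\rho}$, which contradicts the choice of $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
Let $H$ be any finite submatrix of $H_L$.
Since $\ln p>1$, Lemma~\ref{lem:growth} gives $\nu(H)^2\le p^{2+10\sqrt n/p}$.
So Lemma~\ref{lem:lift} applies with $j=\lfloor3+10\sqrt n/p\rfloor$.
This bounds $|\WA_0(L)|$, and hence the size over every field.
\end{proof}

\subsection{The square root cannot be improved}

The inner-product automaton of~\cite{KP} gives a lower bound in every positive characteristic:

\begin{prop}\label{prop:lower}
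For every prime $p$ and every $k\ge p$, there is a binary language $L$ with $|\WA_p(L)|\le(k+2)^{p-1}$ and $|\WA_{p'}(L)|\ge2^{k-p+1}$ for every characteristic $p'\ne p$.
\end{prop}

\begin{proof}
Let $A$ be the FSA with $k+2$ states that guesses two $1$s at distance exactly $k$.
Then $\#_A(xy)=\sum_ix_iy_i$ for $x,y\in\{0,1\}^k$.
Let $L=\{w:p\nmid\#_A(w)\}$.
By Fermat's little theorem, the product of $p-1$ copies of $A$ recognizes $L$ over $\Z_p$.

Now work in characteristic $p'$.
Let $g(t)$ be $0$ if $p\mid t$ and $1$ otherwise, and let $\Delta$ be the forward difference operator.
Newton's formula gives
\[
L(xy)=\sum_{I\subseteq\{1,\dots,k\}}(\Delta^{|I|}g)(0)\prod_{i\in I}x_i\prod_{i\in I}y_i .
\]
Multilinear monomials are linearly independent on $\{0,1\}^k$.
So the rank of this matrix is the number of sets $I$ with a non-zero coefficient.

Suppose that $(\Delta^ig)(0)=0$ for $i=h,\dots,h+p-1$.
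Then $\Delta^hg$ vanishes at $0,\dots,p-1$, and hence everywhere by periodicity.
Writing $X$ for the shift, both $(X-1)^h$ and $X^p-1$ annihilate $g$.
Their greatest common divisor divides $X-1$, because $p'\ne p$.
So $g$ is constant, which is false.

Hence every subset of the first $k-p+1$ indices can be extended, using the last $p-1$ indices, to a set with a non-zero coefficient.
\end{proof}

The cost of leaving $\Z_3$ is therefore between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$, while the cost of leaving $\Z_2$ is $2^{\Theta(n)}$.

\section{Efficient active learning needs a single field}

In the minimal adequate teacher model~\cite{A87}, the learner has two kinds of queries about an unknown language $L$:
\begin{enumerate}
\item a membership query returns $L(w)$ for a chosen word $w$, and
\item a counter-example query submits a hypothesis, and returns either a confirmation or a word on which the hypothesis is wrong.
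\end{enumerate}
We allow randomized learners, and hypotheses in any representation that can be evaluated in polynomial time.
The learner is given a bound $n$ on the size of the target.
It is \emph{efficient} if, against every teacher, it submits a correct hypothesis with probability at least $2/3$, and its running time is at all times polynomial in $n$ and the length of the longest counter-example so far.

We use two standard assumptions.
\begin{description}
\item[PRF.] There is a family of functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, computed by bounded fan-in circuits of depth $O(\log\lambda)$, such that no probabilistic polynomial-time oracle algorithm distinguishes $F_\kappa$, for a random key $\kappa$, from a uniformly random function with non-negligible advantage.
This follows from the hardness of factoring Blum integers, and also from the decisional Diffie--Hellman assumption~\cite{NR}.
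\item[ETH.] For some $\epsilon>0$, satisfiability of 3-CNF formulas with $\ell$ variables cannot be decided in time $O(2^{\epsilon\ell})$~\cite{IP}.
\end{description}

\begin{thm}\label{thm:learn}
Let $K\subseteq\N$ be any criterion.
\begin{enumerate}
\item If $K$ is primary, then $K$-pairs are efficiently learnable, and their equivalence is decidable in polynomial time.
\item If $K$ is not primary, then $K$-pairs are not efficiently learnable (assuming PRF), and their equivalence is not decidable in polynomial time (assuming ETH).
\item If $K$ is not split, then both conclusions of part~2 hold for single $K$-automata.
\end{enumerate}
\end{thm}

\subsection{Learning primary criteria}

WAs over a fixed finite field can be learned in polynomial time from their values and counter-examples~\cite{BBBKV,KP}.
Their equivalence is also decidable in polynomial time, by Sch\"utzenberger's minimization~\cite{S}.
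Theorem~\ref{thm:primary} and the product construction convert a $K$-pair in polynomial time to a WA over $\Z_p$ that computes the characteristic function of its language.
This settles equivalence.

For learning, the membership queries supply the values of that WA.
When the WA learner proposes a function $h$, we submit the language $\{w:h(w)=1\}$.
Any counter-example $w$ satisfies $h(w)\ne L(w)$, so it can be passed back.
This proves part~1.

\subsection{Hiding a pseudorandom function}

We prove parts~2 and~3 together, using the pair or the single automaton from Lemma~\ref{lem:mask} as appropriate.
Suppose that a learner runs in time $(n+\mu)^\gamma$, where $\mu$ is the length of the longest counter-example so far.

By Barrington's theorem~\cite{B}, a circuit of depth $d$ and fan-in two has a width-five branching program of length at most $4^d$.
So there is an integer $r$ such that every $F_\kappa$ has such a program of length $T=\lambda^r$.
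Fix $c$ large enough that
\[
\gamma\big((r+2)C\sqrt c+1\big)\le c-1.
\]
Let $\lambda$ be large, and take the repetition tests of Definition~\ref{def:tests} with $b=\lceil\log_2\lambda\rceil$.
Thus $\lambda^c\le2^\ell\le(2\lambda)^c$.

Let $D_0$ be the DFA that executes the $i$th instruction of the branching program while it reads the $i$th segment, with all variables after the first $\ell$ set to zero.
It has $O(\ell T)$ states, and $D_0(x^T)=F_\kappa(x0^{\lambda-\ell})$.
All of our DFAs have size at most $\lambda^{r+2}$.
So Lemma~\ref{lem:mask} gives a target $L_\kappa$ of size at most $n=\lceil C_c\lambda^{(r+2)C\sqrt c}\rceil$.
As long as all counter-examples are valid words, the learner uses at most $(n+\ell T)^\gamma\le\lambda^{c-1}$ steps.

We now build a distinguisher.
Given an oracle $F$, it reads the table $g(x)=F(x0^{\lambda-\ell})$ for all $x\in\{0,1\}^\ell$.
It then runs the learner for at most $\lambda^{c-1}$ steps, as follows.
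\begin{itemize}
\item A membership query for a valid word $x^T$ is answered by $g(x)\oplus\beta$.
\item A membership query for any other word $w$ is answered by $\varphi(e(w))$.
\item A hypothesis is compared with $g(x)\oplus\beta$ on every valid word $x^T$.
If they always agree, the distinguisher accepts.
Otherwise it returns the first valid word on which they differ.
\end{itemize}
If the run ends without acceptance, the distinguisher rejects.
It takes polynomial time, since $c$, $\beta$ and $\varphi$ are fixed.

Suppose that $F=F_\kappa$.
By Equation~\ref{eq:mask}, the answers are those of a teacher for $L_\kappa$ who returns the first valid counter-example whenever one exists.
With probability at least $2/3$, the learner reaches a hypothesis that is correct on all valid words.
Until the first such hypothesis it has seen only valid counter-examples, so it is within the time limit and the distinguisher accepts.

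Suppose instead that $F$ is uniformly random, and fix the coins of the learner.
An accepting run is determined by at most $\lambda^{c-1}$ answers, each of which is a bit or a valid word.
Its last hypothesis determines $g$.
So at most
\[
(2^\ell+3)^{\lambda^{c-1}}=2^{O(\lambda^{c-1}\log\lambda)}
\]
tables are accepted, out of at least $2^{\lambda^c}$.
The acceptance probability tends to zero, which contradicts PRF.

\subsection{Hiding a satisfying assignment}

For equivalence, we follow the use of the polynomials of~\cite{BBR} in lower bounds for modular circuit satisfiability~\cite{IKK}.
Fix $c$, and take a 3-CNF formula with $\ell$ variables and $T=O(\ell^3)$ distinct clauses.
After adding unused variables, we may assume that $\ell=cb$.
Let $D_0$ check the $i$th clause on the $i$th segment, and accept if all checks succeed.
This takes $O(\ell T)$ states.

Apply Lemma~\ref{lem:mask} to the repetition tests twice: once with this $D_0$, and once with a DFA that accepts nothing.
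The two languages differ exactly on the words $x^T$ for which $x$ satisfies the formula.
Both representations have size at most $2^{C\ell/\sqrt c}\ell^{O(1)}$.
A polynomial-time equivalence test would therefore decide satisfiability in time $2^{\gamma C\ell/\sqrt c}\ell^{O(1)}$, for some $\gamma$ independent of $c$.
For large $c$ this contradicts ETH, and the proof of Theorem~\ref{thm:learn} is complete.

\subsection{Learning over several fields}

\begin{cor}\label{cor:mod}
Assume PRF, and let $m\ge2$.
Automata that accept when $\#_A(w)\equiv1\pmod m$ are efficiently learnable if and only if $m$ is a prime power.
For any distinct primes $p$ and $p'$, intersections of a language recognized by a WA over $\Z_p$ with one recognized by a WA over $\Z_{p'}$ are not efficiently learnable.
\end{cor}

\begin{proof}
Prime powers are covered by part~1 of Theorem~\ref{thm:learn}.
Suppose that distinct primes $p,p'$ divide $m$, and that the criterion is a symmetric difference of primary sets.
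Let $M$ be a common multiple of $m$ and their prime-power periods.
Let $\delta$ and $\delta'$ be the largest divisors of $M$ that are coprime to $p$ and to $p'$, respectively.
Each of the primary sets has period $\delta$ or $\delta'$, so it contains an even number of $1$, $1+\delta$, $1+\delta'$ and $1+\delta+\delta'$.
But only the first of these is $1$ modulo $m$.
So the criterion is not split, and part~3 applies.

For $m=pp'$, the language of such an automaton is the intersection of its languages modulo $p$ and modulo $p'$.
Both have polynomial-size WAs by Theorem~\ref{thm:primary}, which gives the last statement.
\end{proof}

However, Theorem~\ref{thm:change} limits how hard these mixtures can be:

\begin{cor}\label{cor:subexp}
Fix $k$.
Let $L$ be a Boolean combination of $k$ languages, each recognized by a WA of size at most $n$ over some field.
Then the WA learner over $\Z_2$ learns $L$ in time $2^{O(\sqrt n\log n)}$ times a polynomial in the length of the longest counter-example.
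It does not need to know the fields.
\end{cor}

\begin{proof}
Each of the $k$ languages has a WA over $\Z_2$ of size at most $R=2(n+1)^{5+7\sqrt n}$.
This follows from Theorem~\ref{thm:change} in odd characteristic, and from Proposition~\ref{prop:hankel} in characteristics $0$ and $2$.
Writing the Boolean combination as a multilinear polynomial over $\Z_2$ gives $|\WA_2(L)|\le(R+1)^k$.
\end{proof}

\section{Discussion and Conclusion}

Kaznatcheev and Panangaden~\cite{KP} observed that replacing ``positive'' by ``odd'' keeps automata compact and makes them learnable.
Under PRF, Theorems~\ref{thm:primary} and~\ref{thm:learn} identify every replacement that stays learnable after one intersection.
Each is polynomially simulated by WAs over a single field.
Among fields, characteristic two has a special place.
Its learner handles WAs over all fields in subexponential time (Corollary~\ref{cor:subexp}), while hypotheses in any other characteristic can need exponentially many states (Proposition~\ref{prop:lower}).

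The bounds on size and the learning algorithms are unconditional, and the hardness results rest on PRF and ETH.
Two cases are not settled here.
\begin{enumerate}
\item If $K$ is split but not primary, we prove hardness only for pairs.
The basic open case is whether the symmetric difference of a WA over $\Z_2$ and a WA over $\Z_3$ is efficiently learnable.
\item For a fixed prime $p\ge5$, the cost of changing field lies between $2^{\Omega(n^{1/(p-1)})}$ and $2^{O(\sqrt n\log n)}$.
We expect the lower bound to have the correct power of $n$.
\end{enumerate}

\end{document}
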